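# Compressing any ensemble into quadratic discriminant rules for Gaussian classes with unequal covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles of discriminant rules have decision boundaries far more complicated than the Bayes rule of a Gaussian model. We show that this freedom saves only a dimension-free number of observations. Consider $K$ Gaussian classes with arbitrary unknown means and positive definite covariances, and any classifier. From $(K/\varepsilon)^C$ further labelled observations per class, where $C$ is an absolute constant, we construct a rule whose error exceeds that of the classifier by at most $\varepsilon$, with probability at least $1-\varepsilon$. The rule is a single quadratic discriminant when $K=2$, and a pairwise vote of quadratic discriminants when $K>2$. No sparsity or eigenvalue condition is needed, and the classifier need not be close to the Bayes rule. Hence such rules come within $\varepsilon$ of the minimax error over every parameter set, at a dimension-free cost in sample size. At least of order $\ln(1/\varepsilon)$ further observations are necessary. The results concern sample size, not computing time.

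**Keywords:** Boosting; Ensemble learning; High-dimensional; Minimax error; Quadratic discriminant analysis

## 1. Introduction

We consider the classification of Gaussian observations whose dimension $p$ may be much larger than the sample size. The Bayes rule compares quadratic functions of the observation, but its coefficients cannot be estimated consistently without further assumptions. Two kinds of methods have been developed in response.

Methods of the first kind keep the form of the Bayes rule and regularize its coefficients. Bensmail and Celeux (1996) constrained the eigenvalue decompositions of the class covariances, and Shao et al. (2011) used thresholding. Cai and Zhang (2019, 2021) obtained linear and quadratic rules with optimal or nearly optimal rates over sparse parameter sets with bounded eigenvalues. These results apply to particular parameter sets, on which the Bayes rule can be learned.

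Methods of the second kind give up that form and combine many rules, built for example on random projections (Cannings and Samworth, 2017). Gao et al. (2023) estimated the precision matrix by the modified Cholesky decomposition under many variable orderings, and let the resulting linear rules vote. In most of their experiments the vote did better than single rules, including that of Bensmail and Celeux. Their theorem concerns one member of the ensemble and requires $p\ln p=o(n)$. This leaves a basic question open. When the Bayes rule cannot be learned, can an ensemble reach an accuracy that no learnable rule of the classical form can reach?

In other learning problems, leaving the model class is essential (Daniely and Shalev-Shwartz, 2014). The general ways of returning to it that we know of are expensive here. Fitting a quadratic rule to new data by empirical risk minimization has a guarantee that requires of order $p^2$ observations. Projecting a classifier onto the model class requires the distribution of the observations (Asilis et al., 2025), which is what cannot be estimated.

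In this paper we show that the answer is negative, up to a number of observations that does not depend on the dimension or on any parameter. The class covariances may be unrelated, and arbitrarily close to mutually singular. The proof has three parts.

1. Boosting with the exponential loss and quadratic base functions reweights Gaussian classes into Gaussian classes. If the current rule is worse than the given classifier, then that classifier yields a test separating two of the reweighted classes.
2. Any test separating two unknown Gaussian laws can be turned into a quadratic function that also separates them, using a dimension-free number of draws. This is the main step.
3. The reweighted classes can be sampled at a cost polynomial in their Kullback–Leibler divergence from the original classes. Ordinary importance sampling has exponential cost (Chatterjee and Diaconis, 2018).

Several ingredients come from earlier work. The exponential loss is that of AdaBoost (Freund and Schapire, 1997; Friedman et al., 2000). Boosting until no available test succeeds is the method of Trevisan et al. (2009), and Gopalan et al. (2022) use this idea to serve many losses with one predictor. Averaging over a sphere spanned by the sample is the classical Rao–Blackwell device for normal models (see Ghurye and Olkin, 1969). Diakonikolas et al. (2023) learn from derivatives of a smoothed black-box function when the Gaussian law is known.

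Section 2 describes the construction, Section 3 states its properties, and Section 4 discusses its limits. The proofs are in the Appendix.

## 2. Method

### 2.1. Model and algorithm

Class $a\in\{1,\dots,K\}$ has a Gaussian law $P_a$ on $\mathbb R^p$, with unknown mean and unknown positive definite covariance. A classifier is a Borel map $f:\mathbb R^p\to\{1,\dots,K\}$. Its error under the prior $\pi$ is
$$R_\pi(f)=\sum_a\pi_aP_a(f\ne a).$$
A *quadratic* is a polynomial of degree at most two. The letters $c,C$ denote positive absolute constants that may change from line to line.

The algorithm keeps a quadratic $q_{ab}$ for every pair $a<b$. The function $2q_{ab}$ plays the role of the log-likelihood ratio of $b$ to $a$, although it need not be close to it. For $q=q_{ab}$ put
$$\beta_a=E_ae^{q},\qquad \beta_b=E_be^{-q},\qquad \Psi(q)=\ln(\beta_a\beta_b).$$
When $\Psi(q)<\infty$, the *tilted laws*
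$$\tilde P_a=e^{q}P_a/\beta_a,\qquad \tilde P_b=e^{-q}P_b/\beta_b$$
are again nondegenerate Gaussian laws.

For a quadratic $g$, let $\sigma(g)$ be its standard deviation under $(\tilde P_a+\tilde P_b)/2$. Its *edge* is
$$e(g)=(\tilde E_bg-\tilde E_ag)/\sigma(g)\in[-2,2],$$
with $e(g)=0$ for constant $g$. The edge between any other two Gaussian laws is defined in the same way.

We allow $M$ competing classifiers, each with its own prior. The case of main interest is $M=1$. With $c_0\in(0,1)$ from Lemma 3 in the Appendix, set
$$\varepsilon_0=\frac{\varepsilon}{K^2},\quad \gamma_0=\frac{\varepsilon_0}4,\quad \gamma=c_0\gamma_0,\quad L=2\ln\frac8{\varepsilon_0},\quad \lambda=\frac{\gamma^2}{512L}.$$
Every operation below uses fresh observations. The number $T$ of rounds and the batch sizes are fixed in the proof of Theorem 1.

**Algorithm 1: Compression by boosting.**

**Input:** Classifiers $f_1,\dots,f_M$ and priors $\pi^1,\dots,\pi^M$. Initially all $q_{ab}=0$ and all pairs are active. Repeat Steps 1–3 for $t=1,\dots,T$.

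**Step 1.** For each active pair, estimate $\beta_a,\beta_b$ (Section 2.3) and add $\frac12\ln(\hat\beta_b/\hat\beta_a)$ to $q_{ab}$. If $\hat\beta=(\hat\beta_a\hat\beta_b)^{1/2}\le\varepsilon_0/4$, make the pair inactive for good. Record the current collection as $q^{(t)}$.

**Step 2.** Draw $i$ uniformly from $\{1,\dots,M\}$. Form the tests $h_{ab}$ from $q^{(t)}$, $f_i$ and $\pi^i$ (Section 2.2).

**Step 3.** For each active pair, run Algorithm 2 on $h_{ab}$ with draws from the tilted laws (Section 2.3), obtaining $g$. From further draws compute the sample versions $\hat e,\hat\sigma$ of $e(g),\sigma(g)$. If $|\hat e|\ge3\gamma/4$, update
$$q_{ab}\leftarrow(1-\lambda)\Big(q_{ab}+\frac{\gamma\,\mathrm{sign}(\hat e)}{16\hat\sigma}\,g\Big).$$

**Output:** The $q^{(t)}$ that minimizes a validation estimate of $\max_i\{R_{\pi^i}(\mathcal V_{q^{(t)},\pi^i})-R_{\pi^i}(f_i)\}$, where $\mathcal V$ is the vote defined next.

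### 2.2. Pairwise voting

For a prior with positive entries let $q^\pi_{ab}=q_{ab}+\frac12\ln(\pi_b/\pi_a)$. At the point $x$, class $b$ beats $a$ if $q_{ab}^\pi(x)>0$, and otherwise $a$ beats $b$. The vote $\mathcal V_{q,\pi}(x)$ is the first class with the most wins (Friedman, 1996). For $K=2$ it is determined by the sign of one quadratic.

A class with the most wins reaches every other class by a chain of at most two wins. Otherwise some class would beat it and every class it beats, and so would have more wins.

Given $f$, take the first shortest such chain from $\mathcal V_{q,\pi}(x)$ to $f(x)$. It is empty if the two agree. Put $\phi_{ab}(x)=1$ if the chain contains "$b$ beats $a$", put $\phi_{ab}(x)=-1$ if it contains "$a$ beats $b$", and put $\phi_{ab}(x)=0$ otherwise. The test used in Step 2 is
$$h_{ab}=\phi_{ab}\exp(-|q^\pi_{ab}|).\tag{1}$$

### 2.3. Resampling on a sphere

Take $k$ observations from $N(\mu,\Sigma)$. Let $\bar X$ be their mean and $Z$ the $p\times(k-1)$ matrix of their Helmert contrasts. The columns of $Z$ are independent $N(0,\Sigma)$ vectors, independent of $\bar X$. For every unit vector $w\in\mathbb R^{k-1}$,
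$$Y(w)=\bar X+\sqrt{1-1/k}\,Zw\sim N(\mu,\Sigma).$$
Write $\langle\cdot\rangle$ for the uniform average over $w$.

With observations from $P_a$, we estimate $\beta_a$ by $\langle e^{q(Y(w))}\rangle$. To draw approximately from $\tilde P_a$, we choose $w$ with density proportional to $e^{q(Y(w))}$ and return $Y(w)$. Each draw uses a new batch. For class $b$ we replace $q$ by $-q$.

### 2.4. The quadratic base learner

In this section $Q_y=N(\mu_y,\Sigma_y)$, $y=0,1$, are any two nondegenerate Gaussian laws. The learner differentiates a test along a simulated path from one law towards the other. Let $k=\lceil(C_0/\gamma_0)^8\rceil$, with $C_0$ from Lemma 3.

**Algorithm 2: From a test to a quadratic.**

**Input:** A Borel function $h:\mathbb R^p\to[-1,1]$ and draws from $Q_0,Q_1$.

**Step 1.** Let $h^{[l]}$ be the convolution of $h$ with $N(0,l^{-2}I)$. Let $l(x)$ be the least integer from which on $|h^{[l]}(x)-h(x)|\le\gamma_0/8$; it is finite almost everywhere. Replace $h$ by $h^{[l^*]}$, where $l^*$ is the maximum of $l(x)$ over $k$ draws from each law. Exchange the labels $0$ and $1$ with probability $1/2$.

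**Step 2.** From $k$ new draws of each law form $\bar X_y,Z_y$. For $s\in[0,1/2]$ put $s_0=1-s$, $s_1=s$ and
$$Y(s,w)=\sum_{y=0}^1\Big(s_y\bar X_y+\sqrt{s_y-s_y^2/k}\;Z_yw\Big).$$
With the convention $w_0=1$, compute for $0\le i,j<k$
$$G_i(s)=\langle w_i\nabla h(Y(s,w))\rangle,\qquad H_{ij}(s)=\langle w_iw_j\nabla^2h(Y(s,w))\rangle .$$

**Step 3.** With independent standard Brownian motions $B_i,B_{ij}$, set
$$G=\sum_i\int_0^{1/2}s^{-1/4}G_i\,dB_i,\qquad H=\sum_{i,j}\int_0^{1/2}s^{-1/4}H_{ij}\,dB_{ij}.$$

**Step 4.** From differences of new draws obtain $z_0\sim N(0,\Sigma_0)$ and $z_+\sim N(0,\Sigma_0+\Sigma_1)$. Choose $A$ uniformly among
$$H,\qquad GG^{\rm T},\qquad Hz_0z_0^{\rm T}H,\qquad Hz_+z_+^{\rm T}H.$$

**Output:** $g(x)=(x-x^*)^{\rm T}A(x-x^*)$, where $x^*$ is the midpoint of one new draw from each law.

## 3. Theoretical properties

We first name the class of rules that the algorithm produces.

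**Definition 1.** A *pairwise quadratic rule* is a classifier $\mathcal V_{q,\pi}$ in which every $q_{ab}$ is a quadratic.

The only assumption in the next theorem is that the classes are Gaussian with positive definite covariances. Classifiers trained on other data are covered by conditioning on those data.

**Theorem 1.** *Let $K\ge2$ and $0<\varepsilon\le1/2$. Let $f_1,\dots,f_M$ be any classifiers and $\pi^1,\dots,\pi^M$ any priors with positive entries. Algorithm 1 uses at most $(KM/\varepsilon)^C$ observations per class. For every $p$ and all Gaussian classes with positive definite covariances, with probability at least $1-\varepsilon$ its output $q$ satisfies*
$$R_{\pi^i}(\mathcal V_{q,\pi^i})\le R_{\pi^i}(f_i)+\varepsilon,\qquad i=1,\dots,M.$$

The vote of Gao et al. (2023) is one classifier, so $M=1$ however many orderings it uses. The theorem also applies to their multi-group extension, and it remains valid when their assumption of a common covariance fails.

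For two classes, one quadratic matches any score, such as the share of votes in an ensemble, under all priors at once. Write $R_\pi(S>c)$ for the error of the rule that chooses class 2 when $S(x)>c$.

**Corollary 1.** *Consider two Gaussian classes as in Theorem 1, a Borel score $S:\mathbb R^p\to\mathbb R$, and $0<\varepsilon\le1/2$. From $\varepsilon^{-C}$ observations per class one can construct a quadratic $q$ such that, with probability at least $1-\varepsilon$,*
$$\inf_cR_\pi(q>c)\le\inf_cR_\pi(S>c)+\varepsilon\quad\text{for every prior }\pi.$$

Now fix a positive prior and any set $\Theta$ of such $K$-class Gaussian models. Let $\mathcal R_n(\Theta)$ be the minimax expected error of all procedures with $n$ observations per class. Let $\mathcal R_n^{\rm quad}(\Theta)$ be the same quantity for procedures that output pairwise quadratic rules. Procedures may be randomized.

**Corollary 2.** *For all $p$, $\Theta$, $n\ge0$ and $m\ge1$,*
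$$\mathcal R_{n+m}(\Theta)\le\mathcal R^{\rm quad}_{n+m}(\Theta)\le\mathcal R_n(\Theta)+2Km^{-c}.$$

For fixed $K$, any limiting error attainable with $n$ observations is therefore attainable by pairwise quadratic rules with $n+m$ observations, however slowly $m\to\infty$. Conversely, a lower bound for these rules transfers to all classifiers, with the stated change in sample size and error.

The additional observations cannot be dispensed with. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Let $K=2$ with equal priors, and fix $m\ge1$. There are finite sets $\Theta_p$ of Gaussian models on $\mathbb R^p$ such that*
$$\mathcal R_0(\Theta_p)\to0,\qquad \liminf_{p\to\infty}\mathcal R^{\rm quad}_m(\Theta_p)\ge\tfrac12\Phi(-14\sqrt m).$$
*Consequently, for small $\varepsilon$, any procedure with the guarantee of Theorem 1 needs at least $c\ln(1/\varepsilon)$ observations per class.*

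In this example the modified Cholesky factor of the precision matrix has only one nonzero entry off the diagonal.

## 4. Discussion

For Gaussian classes, voting over orderings or projections may be a good way to find an accurate rule. We have shown that the complicated boundary of the vote is not needed to retain its accuracy. This holds even when the rule is far from Bayes optimal and the covariances cannot be estimated.

The result has three limits.

- The exponent $C$ given by the proof is large, and the lower bound is only logarithmic. Corollary 2 therefore preserves limiting errors, but not fast rates of convergence.
- The algorithms use exact integrals of the given classifier. We make no claim about running time and report no numerical study.
- For $K\ge3$ the output is a vote of $\binom K2$ quadratics. We do not prove that it can be replaced by the maximizer of $K$ quadratic scores.

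It would also be interesting to know whether a similar theorem holds when each class is a Gaussian mixture.

## Appendix A

We use the following standard facts; see O'Donnell (2014, Chapter 11) for (F1) and (F2). For a function $\varphi$ of a standard Gaussian vector, $\varphi_j$ is its Hermite component of degree $j$, and an unsubscripted $\|\cdot\|$ is the $L^2$ norm.

**(F1)** Let $X,X'$ be jointly Gaussian and standard, with a symmetric cross-covariance of operator norm at most $\rho$. Then $|E\varphi_j(X)\varphi_j(X')|\le\rho^j\|\varphi_j\|^2$, and components of different degrees are uncorrelated. Also $E|\nabla^l\varphi_j|^2=j(j-1)\cdots(j-l+1)\|\varphi_j\|^2$.

**(F2)** For $0\le\rho\le1$, $\sum_j\rho^j\|\varphi_j\|^2\le\|\varphi\|_{L^{1+\rho}}^2$. A nonconstant quadratic has kurtosis at most 81.

**(F3)** If a quadratic $g$ has variance $v$ and $|t|\sqrt v\le1/4$, then $\ln Ee^{t(g-Eg)}\le t^2v$. This follows by diagonalizing $g$.

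**(F4)** If $W$ is a nonzero positive semidefinite quadratic form in a centred Gaussian vector, then $P(W\le\tau EW)\le2\sqrt\tau$. This follows from $Ee^{-tW}\le(1+2tEW)^{-1/2}$.

### A.1. Proof of Theorem 1

We need four lemmas. The first three concern Algorithm 2. Put
$$\delta=\mu_1-\mu_0,\qquad D=\Sigma_1-\Sigma_0,\qquad \Sigma_+=\Sigma_0+\Sigma_1.$$
For $y\in\{0,1,+\}$, a vector $v$ and a symmetric matrix $A$, let
$$\|v\|_y^2=v^{\rm T}\Sigma_yv,\qquad \|A\|_y^2={\rm tr}(A\Sigma_yA\Sigma_y).$$
Define
$$S_y(s)=\sum_i\|G_i(s)\|_y^2+\sum_{i,j}\|H_{ij}(s)\|_y^2.$$

In terms of independent standard Gaussian vectors $\omega_{yi}$,
$$Y(s,w)=\mu_0+s\delta+\sum_{y=0}^1\sum_{i=0}^{k-1}\alpha_{yi}w_i\Sigma_y^{1/2}\omega_{yi},\tag{2}$$
where $\alpha_{y0}=s_y/\sqrt k$ and $\alpha_{yi}=(s_y-s_y^2/k)^{1/2}$ for $i\ge1$. Hence $Y(s,w)\sim N(\mu_0+s\delta,\Sigma_0+sD)$. Let $F(s)$ be the mean of $h$ under this law. Regard $u(s)=\langle h(Y(s,w))\rangle$ as a function of $\omega$, so that $Eu(s)=F(s)$.

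**Lemma 1.** *Let $h$ be smooth with bounded derivatives and $|h|\le1$. For $k\ge20$ and $s\in[0,1/2]$,*
$$\sum_{j\ge1}j^3\|u_j(s)\|^2\le Ck^{-1/2},\qquad ES_0(s)\le C.$$

**Proof.** Let $w,w'$ be independent and uniform on the sphere, and put
$$\rho=1/k+(1-1/k)|w^{\rm T}w'|.\tag{3}$$
Then $E\rho^2\le C/k$. Moreover $1-\rho\ge\{1-(w^{\rm T}w')^2\}/4$, and the quantity in braces has the ${\rm Beta}((k-2)/2,1/2)$ law. Thus $E(1-\rho)^{-6}\le C$.

The cross-covariance of $Y(s,w)$ and $Y(s,w')$ is $\sum_ys_yt_y\Sigma_y$, where
$$t_y=s_y/k+(1-s_y/k)w^{\rm T}w',\qquad |t_y|\le\rho.$$
So (F1) applies after standardization. Expand $h$ under the law of $Y(s,w)$. Then $u_j=\langle h_j(Y(s,w))\rangle$, and hence $\|u_j\|^2\le\|h_j\|^2E\rho^j$. Since $j^3\rho^j\le6\rho(1-\rho)^{-3}$ and $\sum_j\|h_j\|^2\le1$, the Cauchy–Schwarz inequality gives the first claim.

Next, $\sum_{i\ge0}w_iw_i'=1+w^{\rm T}w'\in[0,2]$ and $\Sigma_0\preceq2(\Sigma_0+sD)$. Applying (F1) to the first and second derivatives of $h$ gives
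$$ES_0(s)\le4\sum_{j\ge1}j\|h_j\|^2E\rho^{j-1}+16\sum_{j\ge2}j(j-1)\|h_j\|^2E\rho^{j-2}\le CE(1-\rho)^{-3}\le C.\qquad\square$$

The next lemma is what removes all dependence on the relative size of $\Sigma_0$ and $\Sigma_1$.

**Lemma 2.** *Let $u$ be a smooth function of a standard Gaussian vector $\omega$, with bounded derivatives and $\sum_{j\ge1}j^3\|u_j\|^2\le\kappa\le1$. Take all derivatives in a fixed subset of the coordinates, and let $\mathcal Nu=\omega^{\rm T}\nabla u-{\rm tr}\nabla^2u$ in those coordinates. Put $U=|\nabla u|$ and $V=|\nabla^2u|$, in Euclidean norms. For $0<\eta\le1$,*
$$E\big[(\mathcal Nu)^2\,\mathbb I(U^2+V^2\le\eta^2)\big]\le C\sqrt{\eta\kappa}.$$

**Proof.** By the Hermite expansion, $\mathcal Nu$, $\nabla\mathcal Nu$ and $\nabla^3u$ have $L^2$ norms at most $\sqrt\kappa$.

Let $W=U^2+V^4$, which is at most $\eta^2$ on the event in question. Let $\chi=\chi_0(W/\eta^2)$, where $\chi_0:[0,\infty)\to[0,1]$ is smooth, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$. Gaussian integration by parts gives
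$$E[(\mathcal Nu)^2\chi]=E[\chi\,\nabla u^{\rm T}\nabla\mathcal Nu]+E[\mathcal Nu\,\nabla u^{\rm T}\nabla\chi].$$
Where $W\le2\eta^2$ we have $U\le C\eta$ and $V\le C\sqrt\eta$. The first term is therefore at most $C\eta\sqrt\kappa$. On the same set,
$$|\nabla u^{\rm T}\nabla W|\le2U^2V+4UV^3|\nabla^3u|\le C\eta^{5/2}(1+|\nabla^3u|).$$
So the second term is at most $C\sqrt\eta\,E[|\mathcal Nu|(1+|\nabla^3u|)]\le C\sqrt{\eta\kappa}$. $\square$

**Lemma 3.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. If $0<\gamma_0\le1$ and $|E_{Q_1}h-E_{Q_0}h|\ge\gamma_0$, then with probability at least $c_0$ the output of Algorithm 2 satisfies $|e(g)|\ge c_0\gamma_0$.*

**Proof.** (i) *Smoothing.* By exchangeability, $EQ_y\{x:l(x)>l^*\}\le1/(k+1)$. For large $C_0$, Markov's inequality shows that both of these masses are at most $\gamma_0/16$ with probability at least $0.9$. In that case smoothing changes each mean of $h$ by at most $\gamma_0/4$, so $|F(1)-F(0)|\ge\gamma_0/2$.

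After the random exchange of labels, with probability at least $1/2$,
$$|F(1/2)-F(0)|\ge\gamma_0/4.\tag{4}$$
We condition on such an outcome of Step 1.

(ii) *An identity along the path.* Split $\omega$ into four blocks: for each $y$, the vector $\omega_{y0}$ and the collection $(\omega_{yi})_{i\ge1}$. A block $I$ has a common coefficient $\alpha_I$ in (2) and an operator $\mathcal N_I$ as in Lemma 2. From (2),
$$\nabla_{\omega_{yi}}u=\alpha_{yi}\Sigma_y^{1/2}G_i,\qquad \nabla_{\omega_{yi}}\nabla_{\omega_{yj}}u=\alpha_{yi}\alpha_{yj}\Sigma_y^{1/2}H_{ij}\Sigma_y^{1/2}.\tag{5}$$
Differentiating in $s$, for $s>0$, we get
$$u'(s)=\delta^{\rm T}G_0+\sum_I\frac{\alpha_I'}{\alpha_I}\,\omega_I^{\rm T}\nabla_Iu.$$
Substitute $\omega_I^{\rm T}\nabla_Iu=\mathcal N_Iu+{\rm tr}\nabla_I^2u$. Since $\sum_{i\ge1}H_{ii}=H_{00}$ and $\alpha_{y0}^2+\alpha_{y1}^2=s_y$, the trace terms add up to $\frac12{\rm tr}(DH_{00})$. Therefore
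$$u'(s)=\Gamma(s)+\sum_I\frac{\alpha_I'}{\alpha_I}\mathcal N_Iu,\qquad \Gamma=\delta^{\rm T}G_0+\tfrac12{\rm tr}(DH_{00}).\tag{6}$$
For the two blocks of class $y$ we have $|\alpha_I'/\alpha_I|\le1/s_y$.

(iii) *The remainder.* Let $\kappa=Ck^{-1/2}\le1$ be the bound in Lemma 1, and put
$$\mathcal S_y=\int_0^{1/2}s^{-1/2}S_y(s)\,ds.$$
For the blocks of class 0, the integral of the absolute remainder in (6) has mean at most $C\sqrt\kappa$.

For a block $I$ of class 1, (5) gives $U^2+V^2\le sS_1(s)$. Lemma 2 with $\eta=s^{1/8}$ yields
$$E\int_0^{1/2}|\mathcal N_Iu|\,\mathbb I(S_1\le s^{-3/4})\frac{ds}s\le C\kappa^{1/4}\int_0^{1/2}s^{-31/32}ds\le C\kappa^{1/4}.$$
On the complementary set, $1<s^{3/8}S_1^{1/2}$. By the Cauchy–Schwarz inequality,
$$\int_0^{1/2}|\mathcal N_Iu|\,\mathbb I(S_1>s^{-3/4})\frac{ds}s\le\Big(\int_0^{1/2}(\mathcal N_Iu)^2s^{-3/4}ds\Big)^{1/2}\mathcal S_1^{1/2},$$
and the first factor has mean at most $C\sqrt\kappa$.

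Also $E|u(s)-F(s)|\le\sqrt\kappa$ at $s=0$ and $s=1/2$. Integrating (6) and using (4), we find a random variable $\xi\ge0$ such that
$$\frac{\gamma_0}4\le\Big|\int_0^{1/2}\Gamma\,ds\Big|+\xi(1+\mathcal S_1^{1/2}),\qquad E\xi\le Ck^{-1/8}.\tag{7}$$

(iv) *The random combination.* Put
$$n_y^2=\|G\|_y^2+\|H\|_y^2,\qquad d^2=(\delta^{\rm T}G)^2+({\rm tr}\,DH)^2.$$
Given the draws, $(G,H)$ is centred Gaussian. The conditional mean of $n_y^2$ is $\mathcal S_y$. That of $d^2$ is at least
$$\int_0^{1/2}\{(\delta^{\rm T}G_0)^2+({\rm tr}\,DH_{00})^2\}\,ds\ge\Big(\int_0^{1/2}\Gamma\,ds\Big)^2.$$
Lemma 1 gives $E\mathcal S_0\le C$. Apply Markov's inequality to $n_0^2$ and $\xi$, and apply (F4) conditionally to $n_1^2$ and $d^2$. Since $n_1\le n_+$, (7) shows that with probability at least $1/2$
$$n_0\le C_1,\qquad d+k^{-1/8}(1+n_+)\ge c_1\gamma_0,\tag{8}$$
where $c_1,C_1$ do not depend on $C_0$.

(v) *The four candidates.* For symmetric $A\neq0$ let
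$${\rm sep}(A)=\frac{|{\rm tr}\,DA|+\|A\delta\|_+}{\|A\|_+}.$$
In particular,
$${\rm sep}(vv^{\rm T})=\frac{|v^{\rm T}Dv|}{\|v\|_+^2}+\frac{|v^{\rm T}\delta|}{\|v\|_+}.$$
Since $v^{\rm T}Dv=\|v\|_+^2-2\|v\|_0^2$, we have ${\rm sep}(vv^{\rm T})\ge1/2$ whenever $v\ne0$ and $\|v\|_+\ge2\|v\|_0$. Assume (8) and let $\Lambda=1024$.

Suppose first that $n_+\le\Lambda C_1$. For large $C_0$, (8) gives $d\ge c_1\gamma_0/2$. Then $GG^{\rm T}$ or $H$ has separation at least $c\gamma_0$.

Suppose instead that $n_+>\Lambda C_1\ge\Lambda n_0$. If $\|G\|_+>\Lambda\|G\|_0$, then ${\rm sep}(GG^{\rm T})\ge1/2$. Otherwise $\|H\|_+^2>\Lambda^2\|H\|_0^2$. Comparing both sides with ${\rm tr}(H\Sigma_0H\Sigma_+)$ shows that
$$E\|Hz\|_+^2>\Lambda E\|Hz\|_0^2$$
for $z=z_+$ or for $z=z_0$, the expectations being over $z$. By (F4) with $\tau=1/64$ and Markov's inequality, $\|Hz\|_+>2\|Hz\|_0$ with probability at least $1/2$.

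In every case, the chosen $A$ has ${\rm sep}(A)\ge c\gamma_0$ with probability at least $1/8$.

(vi) *The output.* Write $x^*=(\mu_0+\mu_1)/2+\zeta$, where $\zeta\sim N(0,\Sigma_+/4)$. Then
$$E_{Q_1}g-E_{Q_0}g={\rm tr}\,DA-2\delta^{\rm T}A\zeta,$$
$${\rm Var}_{Q_y}g\le2\|A\|_+^2+2\|A\delta\|_+^2+8\|A\zeta\|_+^2.$$
Here $2\delta^{\rm T}A\zeta\sim N(0,\|A\delta\|_+^2)$ and $E\|A\zeta\|_+^2=\|A\|_+^2/4$. With probability at least $0.3$, the difference of means has absolute value at least $|{\rm tr}\,DA|+\|A\delta\|_+/2$. With probability at least $0.9$, $\|A\zeta\|_+\le2\|A\|_+$. When both hold, $|e(g)|\ge c\min\{1,{\rm sep}(A)\}$.

Multiplying the conditional probabilities in (i), (iv), (v) and (vi) completes the proof. $\square$

**Lemma 4.** *Let $P$ be a nondegenerate Gaussian law and $\tilde P=rP$ a probability law, with $r$ positive and continuous and ${\rm KL}(\tilde P\|P)\le J$. Form $Y(w)$ from $k\ge20$ observations of $P$, and let $\bar r=\langle r(Y(w))\rangle$. Then*
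$$E|\bar r-1|\le C(1+J)^{1/2}k^{-1/8}.$$
*If $w$ is drawn with density $r(Y(w))/\bar r$, the law of $Y(w)$ is within $E|\bar r-1|$ of $\tilde P$ in total variation.*

**Proof.** Let $B=k^{1/4}$ and $r_B=\min(r,e^B)$. Since $\tilde E(\ln r)_+\le J+1$,
$$E(r-r_B)\le\tilde P(\ln r>B)\le(J+1)/B.$$
With $\rho$ as in (3), (F1) and (F2) give, for fixed $w,w'$,
$$E\,r_B(Y(w))r_B(Y(w'))\le\|r_B\|^2_{L^{1+\rho}}\le e^{2B\rho}.$$
The variable $\sqrt k\rho$ is sub-Gaussian uniformly in $k$, so $Ee^{2B\rho}\le1+CB/\sqrt k$. Hence
$$E(\langle r_B(Y(w))\rangle-1)^2\le CB/\sqrt k+2(J+1)/B.$$
Together with the trivial bound $E|\bar r-1|\le2$, these estimates prove the first claim.

For a Borel set $\mathcal A$, the two probabilities to be compared are $E[\langle r\mathbb I_{\mathcal A}\rangle/\bar r]$ and $E\langle r\mathbb I_{\mathcal A}\rangle$. They differ by at most $E|\bar r-1|$, because $\langle r\mathbb I_{\mathcal A}\rangle\le\bar r$. $\square$

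**Proof of Theorem 1.** Given the past, couple each resampled point maximally with an exact draw from its tilted law. Call any of the following a *failure*:

- a resampled point differs from its exact draw;
- $|\beta_a/\hat\beta_a-1|$ or $|\beta_b/\hat\beta_b-1|$ exceeds $\varepsilon_0/8$;
- $g$ is nonconstant, and $|\hat e-e(g)|>\gamma/4$ or $\hat\sigma/\sigma(g)\notin[1/2,2]$.

Parts (i) and (ii) below concern the run before the first failure. After Step 1, both $\beta_a/\hat\beta$ and $\beta_b/\hat\beta$ are then within $\varepsilon_0/8$ of 1. Thus
$$\beta_a+\beta_b\le\varepsilon_0\ \text{ for inactive pairs},\qquad \Psi\ge-L\ \text{ for active pairs}.\tag{9}$$

(i) *Updates make progress and keep sampling cheap.* The function $\Psi$ is convex, vanishes at 0, and does not change when a constant is added to $q$. We show by induction that every pair satisfies
$$\Psi(q/(1-\lambda))\le0,\qquad \Psi(q)\ge-2L-1.\tag{10}$$
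This holds initially. By convexity along the ray through $q$, (10) implies
$$\Psi(q)\le0,\qquad \tilde E_aq-\tilde E_bq\le|\Psi(q)|(1-\lambda)/\lambda.$$
It follows that
$${\rm KL}(\tilde P_a\|P_a)+{\rm KL}(\tilde P_b\|P_b)=\tilde E_aq-\tilde E_bq-\Psi(q)\le J:=\frac{2L+1}\lambda.\tag{11}$$

Consider an update $q'=(1-\lambda)(q+\vartheta g)$. Then $|e(g)|\ge\gamma/2$, the step $\vartheta$ has the sign of $e(g)$, and $\tau=|\vartheta|\sigma(g)\in[\gamma/32,\gamma/8]$. The variances of $g$ under the two tilted laws sum to at most $2\sigma(g)^2$. So (F3) gives
$$\Psi(q+\vartheta g)-\Psi(q)=\ln\tilde E_ae^{\vartheta g}+\ln\tilde E_be^{-\vartheta g}\le-\tau|e(g)|+2\tau^2\le-\frac{\gamma^2}{128}.$$
This proves the first part of (10) for $q'$. By Jensen's inequality and (9),
$$\Psi(q')\ge\Psi(q)+(\tilde E_a-\tilde E_b)(q'-q)\ge2\Psi(q)-2\tau\ge-2L-1,$$
which is the second part. Finally,
$$\Psi(q')\le(1-\lambda)\Big\{\Psi(q)-\frac{\gamma^2}{128}\Big\}\le\Psi(q)+\lambda L-\frac{\gamma^2}{256}=\Psi(q)-\frac{\gamma^2}{512}.$$
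In view of (9), there are at most $N=K^2(1+512L/\gamma^2)$ updates in all.

(ii) *A better classifier supplies a test.* Suppose that $R_\pi(\mathcal V)>R_\pi(f)+\varepsilon/2$, where $\mathcal V=\mathcal V_{q^{(t)},\pi}$. Let $p_a$ be the density of $P_a$. Telescoping along the chain of Section 2.2 gives
$$R_\pi(\mathcal V)-R_\pi(f)=\int\big(\pi_{f(x)}p_{f(x)}(x)-\pi_{\mathcal V(x)}p_{\mathcal V(x)}(x)\big)dx=\sum_{a<b}(\pi_aE_a\phi_{ab}-\pi_bE_b\phi_{ab}).$$
Some pair contributes more than $\varepsilon_0$. We drop its subscripts from $\phi$, $q$ and $h$.

The function $\phi$ is nonnegative where $q^\pi>0$ and nonpositive elsewhere. By (1), $e^{-q^\pi}h\le\phi\le e^{q^\pi}h$. Hence
$$\varepsilon_0<\sqrt{\pi_a\pi_b}\,(\beta_a\tilde E_ah-\beta_b\tilde E_bh)\le\beta_a\tilde E_ah-\beta_b\tilde E_bh.$$
By (9) the pair is active. Since $\beta_a\beta_b\le1$, we have $\hat\beta\le2$, and so
$$\varepsilon_0<2|\tilde E_ah-\tilde E_bh|+\varepsilon_0/2.$$
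Thus $|\tilde E_ah-\tilde E_bh|>\gamma_0$. By Lemma 3, Algorithm 2 run on the exact draws returns a quadratic with $|e(g)|\ge\gamma$ with probability at least $c_0$. Unless a failure occurs, this causes an update.

(iii) *Counting.* Call a round *good* if $q^{(t)}$ satisfies all $M$ inequalities of the theorem with $\varepsilon/2$ in place of $\varepsilon$. By (ii), a round that is not good produces an update or a failure with conditional probability at least $c_0/M$. The probability of having no failure and no good round is therefore at most $P\{{\rm Bin}(T,c_0/M)\le N\}$. By Chebyshev's inequality this is at most $\varepsilon/3$ for $T=\lceil CMN/\varepsilon\rceil$.

Use $n'=\lceil CK^2T/(\varepsilon\gamma^2)\rceil$ draws from each tilted law for $\hat e$ and $\hat\sigma$. By the kurtosis bound in (F2) and Chebyshev's inequality, the estimates from exact draws fail with probability at most $C/(n'\gamma^2)$ each time.

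The whole run needs at most $n''=CK^2T(n'+\gamma_0^{-8})$ resampled points and estimates of $\beta_a,\beta_b$. Give each a batch of size
$$\big\lceil C(1+J)^4\{n''/(\varepsilon\varepsilon_0)\}^8\big\rceil.$$
By (11), Lemma 4, Markov's inequality and a union bound, the probability of any failure is at most $\varepsilon/3$.

Finally, take $C\varepsilon^{-2}\ln(KMT/\varepsilon)$ validation observations per class. By Hoeffding's inequality, with probability at least $1-\varepsilon/3$ all the errors being compared are estimated within $\varepsilon/8$. If there is a good round, the selected round then has excess error at most $\varepsilon$ for every $i$.

All these sizes are bounded by a fixed power of $KM/\varepsilon$. $\square$

### A.2. Proofs of the corollaries

For Corollary 1, choose $M=O(1/\varepsilon)$ positive priors such that every value of $\pi_1$ is within $\varepsilon/8$ of one of them. For each, let $f_i$ be the threshold rule for $S$ with the smallest empirical error. By the Dvoretzky–Kiefer–Wolfowitz inequality, with $C\varepsilon^{-2}\ln(1/\varepsilon)$ observations per class, all the $f_i$ are within $\varepsilon/4$ of the best threshold rule with probability at least $1-\varepsilon/2$.

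Apply Theorem 1 with $\varepsilon/2$. Both infima in the corollary are 1-Lipschitz in $\pi_1$, so the total loss is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$.

In Corollary 2 the first inequality is immediate. For the second, let $\varepsilon=Km^{-1/C}$ with $C$ from Theorem 1. The claim is trivial if $\varepsilon>1/2$. Otherwise train any procedure on $n$ observations per class, and apply Theorem 1 with $M=1$ to its output, using the remaining $m$. At every parameter value the expected error rises by at most $2\varepsilon$. $\square$

### A.3. Proof of Theorem 2

Let $p=d+1$, $z=14\sqrt m$ and $A=7\sqrt{\ln d}/z$. Label the classes by $y=\pm1$. Model $j\in\{1,\dots,d\}$ is
$$X_0=yz+\xi_0,\qquad X_i=\xi_i+A\xi_0\,\mathbb I(i=j),\quad i=1,\dots,d,$$
where the $\xi_i$ are independent standard normal variables.

(i) *A classifier that needs no training.* Let $\hat\jmath$ maximize $|X_i|$ over $i\ge1$, and classify by the sign of $X_0-X_{\hat\jmath}/A$. Put $\xi^*=\max_{i\ge1}|\xi_i|$.

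If $\hat\jmath=j$, then $|X_{\hat\jmath}-A\xi_0|\le\xi^*$. Otherwise $|X_j|\le|X_{\hat\jmath}|\le\xi^*$, so $|X_{\hat\jmath}-A\xi_0|\le3\xi^*$. With probability at least $1-2/d$ we have $\xi^*\le2\sqrt{\ln d}$. Then $3\xi^*/A<z$, and the decision is correct. Hence $\mathcal R_0(\Theta_p)\to0$.

(ii) *The sample does not locate $j$.* Give $j$ the uniform prior. The training sample reveals the vector $\zeta\in\mathbb R^{2m}$ of values of $\xi_0$. Let $W_i$ be the inner product of $\zeta/|\zeta|$ with the vector of values of $X_i$. The posterior probability of index $i$ is increasing in $W_i$.

Given $\zeta$ and $j$, the $W_i$ are independent normal variables with variance 1. Their means are zero, except that $W_j$ has mean $A|\zeta|$. With probability at least $1/2$ we have $|\zeta|^2\le4m$, that is, $A|\zeta|\le\sqrt{\ln d}$.

On this event, with probability tending to one, $W_j<1.1\sqrt{\ln d}$ while more than $d^{1/3}$ of the other $W_i$ exceed that level. Therefore any data-dependent set of at most $4d^{1/5}$ indices misses $j$ with probability at least $1/2-o(1)$.

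(iii) *A quadratic is sensitive to few coordinates.* Let $q\not\equiv0$ be a quadratic; a constant rule has error $1/2$. Let $X^\circ$ be the observation with $A$ replaced by 0. In each class put $I_i=E\{\partial_iq(X^\circ)\}^2$ and $v=Eq(X^\circ)^2$. Then $I_i\ge(\partial_i^2q)^2$, and $\sum_iI_i\le2v$ by (F1). So at most $4d^{1/5}$ indices have $I_i>d^{-1/5}v$ in at least one class.

For any other $j$, in both classes,
$$E|q(X)-q(X^\circ)|=E\big|A\xi_0\partial_jq(X^\circ)+\tfrac12A^2\xi_0^2\partial_j^2q\big|\le C(1+A^2)d^{-1/10}\sqrt v.$$
The inequality of Carbery and Wright (2001) states that a quadratic in Gaussian variables with second moment $v$ satisfies $P(|q|\le\tau\sqrt v)\le C\sqrt\tau$. Thus $q(X)$ and $q(X^\circ)$ have the same sign with probability $1-o(1)$, uniformly in $q$ and in such $j$.

The Bayes error for $X^\circ$ is $\Phi(-z)$. So the rule has error at least $\Phi(-z)-o(1)$ in model $j$. Together with (ii), this proves the lower bound.

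A procedure with the guarantee of Theorem 1, applied to the classifier in (i), has expected error at most $2\varepsilon+o(1)$. Hence $\Phi(-14\sqrt m)\le4\varepsilon$, which gives the last assertion. $\square$
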